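# The Monroe Rule in Multi-Winner Elections with Two-Sided Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For approval preferences, Monroe winners can be computed in polynomial time if the profile is single-peaked or single-crossing. We ask whether this extends to the common generalization in which the $n$ voters and the $m$ alternatives are all intervals on a line, and approval means intersection. We show that even deciding whether all voters can be made happy is NP-complete there. Given the intervals, the problem is solvable in $(n+m)^{O(\delta)}$ time if those of one side are nested at most $\delta$ deep. This exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For given intervals of arbitrary depth and fixed $\varepsilon>0$, we minimize the misrepresentation up to an additive $\varepsilon n$ in polynomial time. Finally, approval Monroe is W[1]-hard with respect to the number of alternatives whose deletion leaves a single-peaked or single-crossing profile. For approval preferences, this answers a question of Chen, Hatschka, and Simola.

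## 1 Introduction

In a multi-winner election, $n$ voters choose a committee of $k$ out of $m$ alternatives. The Monroe rule [15] gives each voter a representative in the committee so that all members represent equally many voters, up to rounding. With approval ballots, it minimizes the number of voters who do not approve their representative. Without the balance requirement, one obtains the Chamberlin–Courant (CC) rule. Winner determination is NP-hard for both rules [16], which has motivated the study of structured preferences.

Two one-dimensional structures are known to make approval Monroe tractable. In a single-peaked (SP) profile, the alternatives are points on a line and the voters are intervals. Betzler et al. [3] solve this case in polynomial time, building on the capacitated interval stabbing algorithm of Even et al. [7]. In a single-crossing (SC) profile, the voters are points and the alternatives are intervals. Chen et al. [4] solve this case with a different dynamic program (DP). They also give XP algorithms for profiles that become SP or SC after deleting $t$ alternatives, and ask whether these can be improved to FPT algorithms.

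Both structures are special cases of the spatial model of Godziszewski et al. [8], in which every voter and every alternative has a position and a radius. On the line, this model gives the *voter-candidate interval* (VCI) profiles. For the Thiele rules, which include CC, passing to VCI preserves tractability. Manurangsi and Sornat [13] compute these rules in polynomial time on SC profiles, and Avramidis et al. [1] independently do so on all VCI profiles. This suggests a question which, to our knowledge, has not been raised:

> Are the two polynomial-time results for the Monroe rule special cases of one for VCI profiles?

**Our contributions.** In Section 3 we show that the answer is no, unless P = NP. The hardness comes from nested intervals on *both* sides. Let $\delta$ be the smaller of the nesting depths of the voter intervals and of the alternative intervals, so that SP and SC profiles have $\delta=1$. Our reduction gives W[2]-hardness wrt. $\delta$. Under the Exponential Time Hypothesis (ETH), it excludes running time $f(\delta)(n+m)^{o(\delta)}$.

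Our two algorithms take the intervals as input. In Section 4 we match the lower bound with an $(n+m)^{O(\delta)}$-time DP. For instance, the problem is polynomial if the voters use a constant number of different radii, whatever the radii of the alternatives are, and vice versa. In Section 5 we show that the depth can always be reduced to $O(\varepsilon^{-3})$ while changing the optimal misrepresentation of each committee by at most $\varepsilon n$. This yields an additive approximation scheme. For comparison, on unrestricted profiles the greedy algorithm of Skowron et al. [18] guarantees a $1-1/e$ fraction of the optimal satisfaction.

In Section 6 we reuse one gadget to show that, for approval preferences, the XP algorithms of Chen et al. cannot be improved to FPT unless FPT = W[1]. Table 1 summarizes the exact complexity results.

| Approval profiles | CC | Monroe (sum and max) |
|---|---|---|
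| SP | P [3] | P [3] |
| SC | P [6] | P [4] |
| VCI | P [1] | **NP-hard** (T1) |
| VCI, given intervals of depth $\delta$ | P [1] | **W[2]-hard** (T1), **XP** (T2) |
| $t$-alternatives nearly SP or SC | FPT [14] | XP [4], **W[1]-hard** (T4) |

*Table 1: Complexity of winner determination. Bold entries are proved here, in the indicated theorems.*

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and compare vectors coordinatewise. For parameterized complexity and ETH, see Cygan et al. [5].

**Profiles and structured preferences.** An *approval profile* consists of a set $C$ of $m$ alternatives and a set $V$ of $n$ voters, each approving a possibly empty subset of $C$. It is *SP* if $C$ can be ordered so that every approval set is consecutive. It is *SC* if $V$ can be ordered so that the supporters of every alternative are consecutive.

**Definition 1 (Interval models and depth).** An *interval model* of a profile gives each $x\in V\cup C$ a closed interval $I(x)=[\mathrm{lt}(x),\mathrm{rt}(x)]$ such that $v$ approves $c$ if and only if $I(v)\cap I(c)\neq\emptyset$. A profile is *VCI* if it has such a model.

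A *nested chain* is a sequence of intervals, each lying in the interior of the next. The *depth* of a family of intervals is the size of its largest nested chain. The depth $\delta$ of a model is the minimum of the depths of $\{I(v):v\in V\}$ and $\{I(c):c\in C\}$.

The depth of a family is at most its number of distinct lengths. SP and SC profiles have models of depth one, since one side can be represented by points.

**The Monroe rule.** Let $1\le k\le\min\{n,m\}$. A *quota vector* is a map $\kappa\colon C\to\{0,\lfloor n/k\rfloor,\lceil n/k\rceil\}$ with exactly $k$ non-zero values, which sum to $n$. An assignment $\sigma\colon V\to C$ is *proportional* if $c\mapsto|\sigma^{-1}(c)|$ is a quota vector. Its *committee* is $\sigma(V)$. A voter $v$ is *happy* if she approves $\sigma(v)$, and the *misrepresentation* of $\sigma$ is the number of unhappy voters.

The problem Monroe-MW$^+$ asks for a proportional assignment of minimum misrepresentation. Monroe-MW$^{\max}$ minimizes the largest individual misrepresentation, so it asks for a proportional assignment that makes everybody happy whenever this is possible. If $k$ divides $n$, a proportional assignment that makes everybody happy is called *perfect* [17].

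A *$\kappa$-matching* assigns some voters to alternatives they approve, with at most $\kappa(c)$ voters assigned to each $c$. Let $\nu(\kappa)$ be the largest size of a $\kappa$-matching. The happy voters of a proportional assignment form a matching for its quota vector. Conversely, every $\kappa$-matching extends to a proportional assignment by filling the unused places arbitrarily. This gives the following.

**Observation 1.** *The minimum misrepresentation equals $n-\max_\kappa\nu(\kappa)$.*

## 3 Hardness of Monroe for VCI preferences

We reduce from Hitting Set through an auxiliary problem about registers that can only be increased. Section 3.1 defines both problems, Section 3.2 connects them, and Section 3.3 simulates the registers by an election.

### 3.1 Additional definitions

In Hitting Set, we are given a non-empty family $\mathcal F$ of subsets of $[N]$ and an integer $\ell\ge1$. We seek $g_1,\dots,g_\ell\in[N]$, not necessarily distinct, such that every $E\in\mathcal F$ contains some $g_i$. The problem is NP-hard and W[2]-hard wrt. $\ell$. Under ETH it has no $f(\ell)(N+|\mathcal F|)^{o(\ell)}$-time algorithm [5, Chapters 13–14].

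> **Rising Registers**
>
> **Input:** A vector $b\in\mathbb Z_{\ge0}^{d+1}$ with $b_1=b_{d+1}=0$, and a list of *tests* $(h_1,S_1),\dots,(h_T,S_T)$, where $h_i\in[d]$ and $S_i\subseteq\mathbb Z$ is finite and non-empty. All numbers are in unary.
>
> **Question:** Are there integer vectors $0\le\gamma^1\le\dots\le\gamma^T\le b$ with $\gamma^i_{h_i}-\gamma^i_{h_i+1}\in S_i$ for all $i\in[T]$?

We call $\gamma^i_h$ the value of register $h$ at test $i$.

### 3.2 A technical lemma

The next proof repeats all checks so often that bounded monotone quantities must stay constant during one repetition. We borrow this device from Lokshtanov et al. [12].

**Lemma 1.** *Hitting Set reduces in polynomial time to Rising Registers with $d=2\ell+3$.*

*Proof.* Let $p=\ell+1$, $d=2p+1$, $Z=\ell N$, and $M=Z+N+1$. For $i\in[p]$, registers $2i$ and $2i+1$ form *pair $i$*. Let $D_1=\{-M\}$, $D_p=\{M\}$, and $D_i=\{-M,M\}$ for $1<i<p$. The *round* for $E\in\mathcal F$ consists of four consecutive groups of tests:

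- (a) $(2i,\{0\})$ for all $i\in[p]$;
- (b) $(2i,D_i)$ for all $i\in[p]$;
- (c) $\big(2i+1,\;E\cup(M+[N])\cup(-M+[N])\big)$ for all $i\in[\ell]$;
- (d) the tests of (b) again.

A *phase* has one round for each $E\in\mathcal F$. The list of tests consists of $pZ+1$ phases, with $J=(pZ+1)|\mathcal F|$ rounds in total, followed by a final group (a). We set $b_h=JM+Z$ for $2\le h\le d$.

Suppose that each pair $i$ has values $(y_i,y_i)$ in group (a) of a round. Later in that round, we call pair $i$ *forward* if it has values $(y_i,y_i+M)$, and *backward* if it has values $(y_i+M,y_i)$. The difference examined by the $i$-th test of (c) is then

$$
\begin{cases}
y_i-y_{i+1}+M&\text{if pairs $i$ and $i+1$ are forward,}\\
y_i-y_{i+1}&\text{if pair $i$ is forward and pair $i+1$ is backward,}\\
y_i-y_{i+1}-M&\text{if pairs $i$ and $i+1$ are backward.}
\end{cases}\tag{1}
$$

Assume first that $g_1,\dots,g_\ell$ hit all sets. Put $z_i=g_i+\dots+g_\ell$ and $z_p=0$. We start round $j$ with $y_i=(j-1)M+z_i$, which passes (a). Choose $i^*$ such that $g_{i^*}$ lies in the set $E$ of this round. Make pairs $1,\dots,i^*$ forward and all other pairs backward. This passes (b) and (d). It also passes (c), by (1) and $y_i-y_{i+1}=g_i$. Then raise the remaining register of each pair by $M$. The final values $JM+z_i$ pass the last group (a) and respect $b$.

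Conversely, consider a solution. For $j\in[J+1]$, let $y_{i,j}$ be the common value of pair $i$ at its test in the $j$-th group (a). By (b), one of its registers reaches at least $y_{i,j}+M$ during round $j$. Hence $y_{i,j+1}\ge y_{i,j}+M$, and the numbers $z_{i,j}=y_{i,j}-(j-1)M$ satisfy

$$0\le z_{i,1}\le\dots\le z_{i,J+1}\le Z.$$

So at most $pZ$ rounds $j$ have $z_{i,j}<z_{i,j+1}$ for some $i$, and some phase contains no such round. Let $z_1,\dots,z_p$ be the constant values in this phase, and put $g_i=z_i-z_{i+1}$. Then $|g_i|\le Z$.

Fix $E\in\mathcal F$ and its round $j$ in this phase. Between its two (a)-tests, both registers of pair $i$ stay in $[y_{i,j},y_{i,j}+M]$. Thus the pair is forward or backward at its (b)-test, and likewise at its (d)-test. These two states are incomparable and registers never decrease. The pair therefore keeps one state throughout group (c).

Pair $1$ is forward and pair $p$ is backward, so some forward pair $i$ is followed by a backward pair. By (1), the $i$-th test of (c) examines the difference $g_i$. All elements of $M+[N]$ and $-M+[N]$ exceed $Z$ in absolute value, so $g_i\in E$. Hence those $g_i$ that lie in $[N]$ hit every set. ∎

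### 3.3 The profile

**Intuition.** The profile is a sequence of stages, each with $d$ nested alternatives, one per level. Between two stages lie $d$ nested groups of voters, who can be sent to either side. The left-right imbalance of group $h$ encodes the difference between registers $h$ and $h+1$. A voter can be passed to a higher level but never to a lower one, so the registers can only rise. A test is a choice among shifted copies of one short alternative.

**Construction.** Fix an instance of Rising Registers. Let $K$ be the smallest positive integer that bounds all $b_h$ and all $|s|$ with $s\in\bigcup_i S_i$. Put

$$q=2Kd+1,\qquad \Lambda=2q,\qquad x_t=t(2d+2)\Lambda .$$

The *stages* are $1,\dots,2T+1$, and the *levels* are $1,\dots,d$. For each level $h$ we create the following objects of level $h$.

- For each stage $t$, a *carrier* alternative $w_{t,h}$ with interval $[x_t-h\Lambda,\;x_t+h\Lambda]$.
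- For each stage $t$, a group of $q-2K$ *anchor* voters at the point $x_t+h\Lambda$.
- For $0\le t\le 2T+1$, a group $L_{t,h}$ of *link* voters with interval $[x_t+h\Lambda,\;x_{t+1}-h\Lambda]$. It has $2K$ members, except that $|L_{0,h}|=K$ and $|L_{2T+1,h}|=K-(b_h-b_{h+1})$.

Stage $t=2i$ performs test $i$. With $h=h_i$ and $o=x_t-h\Lambda-q$, we make three changes, all at level $h$.

- We *stagger* $L_{t-1,h}$: its intervals become $[x_{t-1}+h\Lambda-j,\;o-j]$ for $0\le j<2K$.
- We add to stage $t$ a group of $q$ *selector* voters, with intervals $[o+j,\;o+j+q]$ for $j\in[q]$.
- For each $s\in S_i$, we add to stage $t$ an *option* alternative $c_{t,s}$ with interval $[o-K-s+1,\;o-K-s+q]$.

Finally, let $k=(2T+1)d+T$. Since $b_1=b_{d+1}$, there are $(2T+1)\cdot 2Kd$ links. Adding the anchors and selectors gives $n=kq$.

The alternatives of stage $t$ lie at distance less than $(d+1)\Lambda$ from $x_t$, and its options lie in $(x_t-(h+1)\Lambda,\;x_t-h\Lambda]$. Using $2K<q$, a comparison of endpoints gives four facts.

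- **(F1)** No voter approves an alternative of a level lower than her own.
- **(F2)** An anchor or selector of stage $t$ and level $h$ approves $w_{t,h},\dots,w_{t,d}$. An anchor approves nothing else, and a selector otherwise approves only options of stage $t$.
- **(F3)** A link in $L_{t,h}$ approves only alternatives of stages $t$ and $t+1$. She approves all carriers of level at least $h$ in these stages, except that staggered links do not approve $w_{t+1,h}$.
- **(F4)** The supporters of an option $c_{t,s}$ at its own level $h$ are the $K+s$ rightmost links of $L_{t-1,h}$ and the $q-K-s$ leftmost selectors of stage $t$.

Suppose that every link of $L_{t,h}$ is sent to an existing stage among $t$ and $t+1$. Define $f_{t,h}$ so that stage $t+1$ receives $K+f_{t,h}$ of them and stage $t$ receives $K-f_{t,h}$, whenever the respective stage exists. In particular, $f_{0,h}=0$ and $f_{2T+1,h}=b_h-b_{h+1}$. Define $R_t\in\mathbb Z^{d+1}$ by $R_{t,h}=\sum_{g=h}^d f_{t,g}$, so that $R_0=0$ and $R_{2T+1}=b$. For $h\in[d+1]$, the links sent to stage $t$ and the anchors of stage $t$ together include exactly

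$$q(d-h+1)-(R_{t,h}-R_{t-1,h})\tag{2}$$

voters of level at least $h$.

**Lemma 2.** *If the register instance has a solution, then the profile has a perfect assignment.*

*Proof.* Let $\gamma^1,\dots,\gamma^T$ be a solution. For $t\in\{2i-1,2i\}$, put $f_{t,h}=\gamma^i_h-\gamma^i_{h+1}\in[-K,K]$. Send the $K+f_{t,h}$ rightmost links of $L_{t,h}$ to stage $t+1$, and the others to stage $t$. Then $R_{2i-1}=R_{2i}=\gamma^i$.

Consider an odd stage $t$. By (2) and $R_{t-1}\le R_t$, it has at most $q(d-h+1)$ voters of level at least $h$. Equality holds for $h=1$, since register $1$ is always zero. Sort these voters by decreasing level and assign them to $w_{t,d},\dots,w_{t,1}$ in batches of $q$. Every voter gets a carrier of at least her own level, and is happy by (F2) and (F3).

Now let $t=2i$. Since $R_{t-1}=R_t$, the stage receives exactly $2K$ links of each level. For $h\ne h_i$, we assign these links and the anchors of level $h$ to $w_{t,h}$. For $h=h_i$, let $s=f_{t,h}\in S_i$. We assign to $c_{t,s}$ its $q$ supporters listed in (F4). At level $h$ there remain $K+s$ selectors, $K-s$ links of $L_{t,h}$, and $q-2K$ anchors. These $q$ voters approve $w_{t,h}$, and we assign them to it. ∎

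**Lemma 3.** *If the profile has a perfect assignment, then the register instance has a solution.*

*Proof.* Each stage has $d(q-2K)=(d-1)q+1$ anchors. By (F2), all $d$ of its carriers are therefore in the committee. An even stage has $dq+1$ anchors and selectors, so the committee also contains one of its options. By the value of $k$, it contains exactly one option per even stage.

The assignment defines $f_{t,h}$ and $R_t$ as above. Each committee member receives $q$ voters, and in an even stage the $q$ selectors and the chosen option have the same level. Thus (2) and (F1) give:

> $(\ast)$ Exactly $R_{t,h}-R_{t-1,h}$ voters of level below $h$ are assigned to alternatives of stage $t$ and level at least $h$.

Hence $0=R_0\le R_1\le\dots\le R_{2T+1}=b$.

Fix a test $i$. Put $t=2i$, $h=h_i$, $\alpha=R_{t-1}$, $\beta=R_t$, and $f=f_{t-1,h}=\alpha_h-\alpha_{h+1}$. Let $c_{t,s}$ be the chosen option.

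Stage $t$ receives $K+f$ links of $L_{t-1,h}$. None of them approves $w_{t,h}$, and at most $K+s$ approve $c_{t,s}$. So at least $f-s$ are assigned to levels above $h$. By $(\ast)$, we get $\beta_{h+1}-\alpha_{h+1}\ge f-s$, that is,

$$\beta_{h+1}\ge\alpha_h-s.\tag{3}$$

By (F4), option $c_{t,s}$ receives at most $(K+f)+(q-K-s)$ voters of level $h$. By (F1), it receives none of a higher level. So it receives at least $s-f$ voters of lower levels. By $(\ast)$, we get $\beta_h-\alpha_h\ge s-f$, that is,

$$\beta_h\ge\alpha_{h+1}+s.\tag{4}$$

Let $\gamma^i$ agree with $\alpha$, except that

$$\gamma^i_h=\max\{\alpha_h,\;\alpha_{h+1}+s\},\qquad \gamma^i_{h+1}=\max\{\alpha_h-s,\;\alpha_{h+1}\}.$$

Then $\gamma^i_h-\gamma^i_{h+1}=s\in S_i$, and $R_{2i-1}\le\gamma^i\le R_{2i}$ by (3) and (4). Thus $\gamma^1,\dots,\gamma^T$ is a solution. ∎

**Theorem 1.** *Deciding whether a VCI profile has a perfect assignment is NP-complete, even if an interval model is given. The problem is W[2]-hard wrt. the number $\lambda$ of distinct interval lengths in the model. Under ETH, it has no $f(\lambda)(n+m)^{o(\lambda)}$-time algorithm for any computable $f$. These lower bounds also hold with $\delta$ in place of $\lambda$, and they apply to Monroe-MW$^+$ and Monroe-MW$^{\max}$.*

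*Proof.* Membership in NP is clear. Lemmas 1–3 give a reduction from Hitting Set, which is polynomial because the register instance is written in unary. The carriers use $d$ lengths and the links at most $2d$. Anchors, selectors, and options use one length each. Hence $\delta\le\lambda\le3d+3=6\ell+12$, and the lower bounds from Section 3.1 carry over. Solving either Monroe problem decides whether a perfect assignment exists. ∎

## 4 A parameterized algorithm

We now match the exponent in Theorem 1. Let $X\in\{V,C\}$ be a side whose intervals have depth $\delta$, and let $Y$ be the other side. We encode the choices for $X$ as paths in a graph and handle $Y$ by a DP over pairs of nodes. The DP processes $Y$ by right endpoints and splits solutions by left endpoints. This idea goes back to Baptiste [2] and is also used in [7, 3]. For nesting depth as a parameter of interval graphs, see Klavík et al. [10].

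### 4.1 Additional definitions

Replacing the endpoints by their ranks, we assume that they lie in $[\Theta]$, where $\Theta=2(n+m)$. We call these integers *times*.

Label each $x\in X$ with the size of the largest nested chain of $X$ in which $I(x)$ is innermost. Of two intervals with the same label, neither lies in the interior of the other. Sorting each label class lexicographically by $(\mathrm{lt},\mathrm{rt})$ thus gives lists $X_1,\dots,X_\delta$ along which both endpoints are non-decreasing. Let $x_{i,j}$ be the $j$-th member of $X_i$.

Voters have *capacity* $1$, and alternatives have capacity $\lceil n/k\rceil$. A *matching* is a set of approval pairs in which the *load* of each element, that is, its number of pairs, is at most its capacity. For a load $p$, define

$$\omega_v(p)=(0,0,0)\ \text{ for } v\in V,\qquad \omega_c(p)=\big(p,\ \mathbf 1[p>0],\ \mathbf 1[p>\lfloor n/k\rfloor]\big)\ \text{ for } c\in C.$$

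The *signature* of a matching is the sum of these vectors over $V\cup C$. A matching with signature $(s_1,s_2,s_3)$ has size $s_1$. It is a $\kappa$-matching for some quota vector $\kappa$ if and only if

$$s_2\le k\quad\text{and}\quad s_3\le n\bmod k.\tag{5}$$

**Definition 2 (State graph).** A node $\alpha$ consists of a time $\tau(\alpha)\in\{0,\dots,\Theta\}$ and, for each $i\in[\delta]$, a pointer $j_i\in[|X_i|+1]$ and a counter $p_i\in\{0,\dots,n\}$. There are three kinds of arcs. The last two require $j_i\le|X_i|$ and concern $x=x_{i,j_i}$.

- A *tick* increases the time by one.
- An *offer of $x$* increases $p_i$ by one. It requires that $\tau(\alpha)\in I(x)$ and that $p_i$ is below the capacity of $x$.
- A *closing of $x$* replaces $(j_i,p_i)$ by $(j_i+1,0)$ and has weight $\omega_x(p_i)$.

Ticks and offers have weight zero. The *source* has time $0$ and all pairs $(j_i,p_i)$ equal to $(1,0)$. The *sink* has time $\Theta$ and pairs $(|X_i|+1,0)$.

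**Definition 3 (Served paths).** A *served path* is a path together with a recipient $y\in Y$ for each of its offers $e$. The time $\tau(e)$ of the offer must lie in $I(y)$, and no $y$ may receive more offers than its capacity. The *weight* of a served path is the sum of its arc weights plus $\sum_{y\in Y}\omega_y(p_y)$, where $p_y$ is the number of offers that $y$ receives.

**Lemma 4.** *The weights of served source–sink paths are exactly the signatures of matchings.*

*Proof.* A source–sink path closes each $x\in X$ exactly once, when the counter equals the number of offers of $x$. Pairing each offered element with the recipient thus gives a matching whose signature is the weight of the path.

Conversely, take a matching and choose for each pair $(x,y)$ a time in $I(x)\cap I(y)$. Suppose that $x$ precedes $x'$ in some list, while $(x,y)$ has time $\tau$ and $(x',y')$ has time $\tau'<\tau$. Then

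$$\mathrm{lt}(x)\le \mathrm{lt}(x')\le\tau'<\tau\le \mathrm{rt}(x)\le \mathrm{rt}(x').$$

So we may use $(x,y')$ at time $\tau'$ and $(x',y)$ at time $\tau$ instead. This preserves all loads. It increases the sum, over all pairs, of list position times chosen time, so the exchanges terminate.

Afterwards the chosen times are non-decreasing along every list. We can therefore run through the times in order, make each offer at its chosen time, and close elements as the pointers advance. This gives the required served path. ∎

### 4.2 The DP table

**The table.** Sort $Y$ as $y_1,\dots,y_{|Y|}$ by non-decreasing right endpoint. For nodes $\alpha,\beta$, let $A_j(\alpha,\beta)$ be the set of weights of the served $\alpha$–$\beta$ paths in which every recipient $y_i$ satisfies $i\le j$ and $\mathrm{lt}(y_i)>\tau(\alpha)$.

The sets $A_0$ concern paths without offers, including empty paths, and are computed by the usual DP on an acyclic graph. Let $j\ge1$. If $\mathrm{lt}(y_j)\le\tau(\alpha)$, then $A_j(\alpha,\beta)=A_{j-1}(\alpha,\beta)$. Otherwise we put $B_{j,0}=A_{j-1}$ and compute

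$$B_{j,p}(\alpha,\beta)=\bigcup_{\substack{\text{offers }(\eta,\eta')\\ \tau(\eta)\in I(y_j)}}\big(B_{j,p-1}(\alpha,\eta)+A_{j-1}(\eta',\beta)\big),$$

$$A_j(\alpha,\beta)=\bigcup_{p}\big(B_{j,p}(\alpha,\beta)+\omega_{y_j}(p)\big).\tag{6}$$

Here $p$ ranges from $0$ to the capacity of $y_j$, and sets are added elementwise.

**Lemma 5.** *Recurrence (6) is correct.*

*Proof.* An element of the right-hand side comes from a concatenation $P_0e_1P_1\cdots e_pP_p$. The offers $e_a$ go to $y_j$, and each piece $P_a$ is a served path counted by $A_{j-1}$.

If a piece runs from time $\tau$ to time $\tau'$, then its recipients have left endpoints in $(\tau,\tau']$. These ranges are pairwise disjoint and lie above $\tau(\alpha)$. So no recipient occurs in two pieces, all capacities are respected, and the weights add up. The concatenation is thus counted by $A_j(\alpha,\beta)$.

Conversely, take a served path counted by $A_j(\alpha,\beta)$. Suppose that an offer $e$ to $y_j$ precedes an offer $e'$ to some $y_i$ with $i<j$ and $\mathrm{lt}(y_i)\le\tau(e)$. Then

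$$\max\{\mathrm{lt}(y_i),\mathrm{lt}(y_j)\}\le\tau(e)\le\tau(e')\le \mathrm{rt}(y_i)\le \mathrm{rt}(y_j).$$

Hence we may swap the two recipients without changing the weight. Each swap moves an offer to $y_j$ further along the path, so eventually no swap applies.

Now cut the path at the offers to $y_j$. In each piece, every recipient has its left endpoint after the time at which the piece starts. Thus each piece is counted by $A_{j-1}$, and the weight appears in (6). ∎

**Theorem 2.** *Given an interval model of depth $\delta$, Monroe-MW$^+$ and Monroe-MW$^{\max}$ can be solved in $(n+m)^{O(\delta)}$ time.*

*Proof.* The state graph has $(n+m)^{O(\delta)}$ nodes, and all weights lie in $\{0,\dots,nm\}^3$. So the table can be filled in the stated time. By Lemmas 4 and 5, the entry $A_{|Y|}(\text{source},\text{sink})$ is the set of all signatures. We choose one that maximizes $s_1$ subject to (5), recover a matching by backtracking, and extend it to a proportional assignment. By Observation 1, this assignment has minimum misrepresentation. In particular, it makes everybody happy if that is possible. ∎

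## 5 An approximation scheme

By Theorem 1, the misrepresentation cannot be approximated within any factor in polynomial time unless P = NP. We show that a small additive error is achievable. The idea is to enlarge the voter intervals until their depth is constant.

**Lemma 6.** *Given an interval model and an integer $r\ge1$, one can compute in polynomial time a model of another profile on the same voters and alternatives that has depth at most $r^3+1$ and whose matching numbers $\nu'$ satisfy*

$$\nu(\kappa)\le\nu'(\kappa)\le\nu(\kappa)+9n/r\qquad\text{for every quota vector }\kappa.$$

*Proof.* First make all endpoints distinct, placing left endpoints before right endpoints in case of ties. Then apply an increasing map that sends the voter endpoints to $1,\dots,2n$. Neither step changes the profile. A *window* is an interval $H=[a,b]\subseteq[1,2n]$ with integer endpoints, and its *size* is $|H|=b-a+1$.

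**Construction.** Initially all voters are *free*. A window $H$ is *dense* if it contains the intervals of at least $|H|/r^2$ free voters. While a dense window exists, pick a smallest one, $H$. Set $J(v)=H$ for all free voters with $I(v)\subseteq H$, and declare them no longer free. Voters who are still free at the end get $J(v)=[1,2n]$. We claim:

> $(\ast\ast)$ For every window $H$, fewer than $|H|/r^2$ voters satisfy $I(v)\subseteq H$ and $|J(v)|>|H|$.

Indeed, just before the first of these voters gets her window, all of them are free, and $H$ is not dense.

The picked windows have total size at most $r^2n$. Call an integer *crowded* if it lies in more than $r^3$ picked windows. Then at most $n/r$ integers are crowded. Put $I'(v)=[1,2n]$ if $\mathrm{lt}(v)$ is crowded, and $I'(v)=J(v)$ otherwise. The alternatives keep their intervals. Since $I(v)\subseteq I'(v)$, we have $\nu\le\nu'$.

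**Depth.** Consider a nested chain of at least two new voter intervals, with innermost member $I'(v)$. Then $\mathrm{lt}(v)$ is not crowded, and it lies in every member of the chain. All members except possibly $[1,2n]$ are picked windows. So the chain has at most $r^3+1$ members.

**Claim 1.** *For every window $G$ of size $g$, at most $4g/r$ voters satisfy $I(v)\subseteq G$ and $J(v)\not\subseteq G$.*

Let $G=[a,b]$. By $(\ast\ast)$, at most $g/r^2$ of these voters have $|J(v)|>g$. For each of the others, $J(v)$ contains $a-1$ or $b+1$. We count those with $a-1\in J(v)$, the other case being symmetric.

Let $s=\lfloor g/r\rfloor$. Since endpoints are distinct, at most $s$ of them have $\mathrm{lt}(v)<a+s$. For any other such voter, choose the integer $j\ge0$ with

$$j(s+1)<|J(v)|\le(j+1)(s+1).$$

Then $j<r$, because $|J(v)|\le g<r(s+1)$. As $J(v)$ contains $a-1$, it ends no later than $a+s+j(s+1)-1$. Hence $I(v)$ lies in

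$$H_j=G\cap[a+s,\;a+s+j(s+1)-1].$$

This forces $j\ge1$. Moreover, $|H_j|\le j(s+1)<|J(v)|$, so by $(\ast\ast)$ each $j$ accounts for at most $g/r^2$ voters. The total is at most $g/r^2+2\big(g/r+(r-1)g/r^2\big)\le4g/r$. ◇

**Error.** For $S\subseteq V$, let $\Gamma(S)$ and $\Gamma'(S)$ be the sets of alternatives approved by some member of $S$ in the old and the new profile, respectively. Fix $\kappa$ and extend it additively to sets. By the deficiency form of Hall's theorem [11],

$$n-\nu(\kappa)=\max_{S\subseteq V}\big(|S|-\kappa(\Gamma(S))\big),$$

and likewise for $\nu'$ and $\Gamma'$. Let $S$ attain the maximum for the old profile.

The components of $U=\bigcup_{v\in S}I(v)$ are disjoint windows of total size at most $2n$. Let $S'=\{v\in S: I'(v)\subseteq U\}$. Applying Claim 1 to each component and counting the crowded endpoints gives $|S\setminus S'|\le8n/r+n/r$. Also $\Gamma'(S')\subseteq\Gamma(S)$. Therefore

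$$n-\nu'(\kappa)\ge|S'|-\kappa(\Gamma(S))\ge n-\nu(\kappa)-9n/r.\qquad∎$$

**Theorem 3.** *Given an interval model and $\varepsilon\in(0,1]$, one can compute in $(n+m)^{O(1/\varepsilon^3)}$ time a proportional assignment whose misrepresentation exceeds the minimum by at most $\varepsilon n$.*

*Proof.* Apply Lemma 6 with $r=\lceil9/\varepsilon\rceil$, and use Theorem 2 to find a quota vector $\kappa'$ that maximizes $\nu'$. For every quota vector $\kappa$,

$$\nu(\kappa')\ge\nu'(\kappa')-\varepsilon n\ge\nu'(\kappa)-\varepsilon n\ge\nu(\kappa)-\varepsilon n.$$

Compute a maximum $\kappa'$-matching in the original profile and extend it to a proportional assignment. The bound follows from Observation 1. ∎

## 6 Nearly structured preferences

The shifted options from Section 3.3 also give hardness for profiles that are close to SP or SC. The profiles in this section need not be VCI.

**Theorem 4.** *For approval preferences, Monroe-MW$^+$ and Monroe-MW$^{\max}$ are W[1]-hard wrt. the number $t$ of alternatives to delete to obtain an SP (resp. SC) profile. This holds even if the $t$ alternatives are given and the remaining profile is both SP and SC.*

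*Proof.* Unary Bin Packing asks whether items of positive sizes $a_1,\dots,a_N$ fit into $t$ bins of capacity $B$, with all numbers in unary. It is W[1]-hard wrt. $t$ [9]. After discarding trivial instances and adding items of size one, we may assume that $t\ge2$, that $a_i\le B$ for all $i$, and that $\sum_ia_i=tB$.

Put $q=(t-1)B+1$ and $k=N+t$. For each item $i$, create a block of voter groups

$$X_{i,1},\dots,X_{i,t-1},\;Z_i,\;Y_{i,2},\dots,Y_{i,t}.$$

The $X$- and $Y$-groups have $a_i$ voters each, and $Z_i$ has $q-(t-1)a_i\ge1$ voters. For each $j\in[t]$, create an option $c_{i,j}$ approved by exactly the $q$ voters in

$$X_{i,j},\dots,X_{i,t-1},\;Z_i,\;Y_{i,2},\dots,Y_{i,j}.$$

For each bin $h\in[t]$, create an alternative $e_h$. It is approved by all existing groups $X_{i,h}$ and $Y_{i,h}$, and by one new voter who approves nothing else. In total there are $Nq+(t-1)tB+t=kq$ voters.

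After deleting $e_1,\dots,e_t$, the profile is SC for the displayed order of the voters, taken block by block. It is also SP for the lexicographic order of the options, because each voter approves a prefix or a suffix of the options of one block, or nothing.

Consider a perfect assignment. The $t$ new voters force all $e_h$ into the committee, and $Z_i$ forces an option of block $i$. Since $k=N+t$, each block $i$ contributes exactly one option $c_{i,j(i)}$, which must receive all $q$ of its supporters. For every $h\ne j(i)$, this leaves one group of $a_i$ voters in block $i$ who can only be assigned to $e_h$. So $e_h$ receives

$$1+tB-\sum_{i:\,j(i)=h}a_i$$

voters. This number equals $q$ if and only if the items with $j(i)=h$ have total size $B$. Thus a perfect assignment yields a packing. Conversely, every packing fills each bin exactly, and the assignment just described is then perfect. ∎

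## 7 Conclusion and open questions

For approval preferences, the Monroe rule is tractable on SP and on SC profiles but NP-hard on VCI profiles, unlike the Thiele rules. For a given interval model, the exponent of the running time grows linearly with the smaller of the two nesting depths, and under ETH this growth is unavoidable.

Three questions remain. First, our reduction needs the quota $n/k$ to grow. Is the problem NP-hard on VCI profiles for some constant quota? Second, the guarantee of Theorem 3 is additive. Is there a multiplicative approximation scheme for the number of happy voters, also when this number is much smaller than $n$? Third, can the running time in Theorem 3 be improved to $f(\varepsilon)(n+m)^{O(1)}$?

## References

[1] D. Avramidis, A. Lassota, U. Schmidt-Kraepelin, and A. Vetta. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067, 2026.

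[2] P. Baptiste. Polynomial time algorithms for minimizing the weighted number of late jobs on a single machine with equal processing times. *Journal of Scheduling*, 2, 1999.

[3] N. Betzler, A. Slinko, and J. Uhlmann. On the computation of fully proportional representation. *Journal of Artificial Intelligence Research*, 47, 2013.

[4] J. Chen, C. Hatschka, and S. Simola. Efficient algorithms for Monroe and CC rules in multi-winner elections with (nearly) structured preferences. In *ECAI*, 2023.

[5] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[6] E. Elkind and M. Lackner. Structure in dichotomous preferences. In *IJCAI*, 2015.

[7] G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, and M. Sviridenko. Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. *ACM Transactions on Algorithms*, 4, 2008.

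[8] M. T. Godziszewski, P. Batko, P. Skowron, and P. Faliszewski. An analysis of approval-based committee rules for 2D-Euclidean elections. In *AAAI*, 2021.

[9] K. Jansen, S. Kratsch, D. Marx, and I. Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences*, 79, 2013.

[10] P. Klavík, Y. Otachi, and J. Šejnoha. On the classes of interval graphs of limited nesting and count of lengths. *Algorithmica*, 81, 2019.

[11] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[12] D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14, 2018.

[13] P. Manurangsi and K. Sornat. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953, 2026.

[14] N. Misra, C. Sonar, and P. R. Vaidyanathan. On the complexity of Chamberlin–Courant on almost structured profiles. In *ADT*, 2017.

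[15] B. L. Monroe. Fully proportional representation. *American Political Science Review*, 89, 1995.

[16] A. D. Procaccia, J. S. Rosenschein, and A. Zohar. On the complexity of achieving proportional representation. *Social Choice and Welfare*, 30, 2008.

[17] L. Sánchez-Fernández, E. Elkind, M. Lackner, N. Fernández, J. A. Fisteus, P. Basanta Val, and P. Skowron. Proportional justified representation. In *AAAI*, 2017.

[18] P. Skowron, P. Faliszewski, and A. Slinko. Achieving fully proportional representation: Approximability results. *Artificial Intelligence*, 222, 2015.
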